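# Sublinear Sample Complexity for Workforce Planning with Sparse Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many historical records a platform needs when it makes $d$ individual contracting decisions and its operating cost is the value of a random linear program. The classical guarantee requires a number of records proportional to $d$. We show that $o(d)$ records suffice for any fixed accuracy per courier, under every distribution and feasible set. The assumptions are a bounded number of contract options and sparse recourse: there are $O(d)$ constraints, their data and loads are bounded, each depends on one decision, each decision affects boundedly many of them, and each recourse variable enters boundedly many of them. This covers job assignment with arbitrarily dense bids in a market of size $O(d)$. The saving we prove is an iterated logarithm, and no power saving holds across this class. For every $\gamma>0$, there are sparse packing problems, with a prescribed feasible set and a bundle size depending on $\gamma$, in which every planning rule needs $d^{1-\gamma}$ records. If the market may be much larger than $d$, order $d$ records can be necessary. The lower bounds use requests that need several resources at once and do not apply to single-job bids.

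*Key words:* Workforce management, crowdsourced delivery, two-stage stochastic programming, sample complexity

## 1. Introduction

Delivery platforms commit to part of their workforce before they know the day's orders or the bids of ad-hoc couriers. Cheng, Sim and Zhao (manuscript) model this as a two-stage problem whose second stage is an assignment problem on a random bidding graph. They stress that data are scarce, since a weekly planning cycle produces about fifty records a year. They therefore compress each record into a short vector and seek guarantees that do not deteriorate with dimension.

That compression treats contracted couriers as interchangeable, so that the cost of a period depends on the plan through one number. When couriers differ in zones, vehicles or calendars, the cost depends on all $d$ contracting decisions. General theory then asks for a number of records proportional to $d$, and makes no use of the structure of the second stage.

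In this study, we determine how much that structure helps for sparse linear recourse, a class that includes assignment. The required number of records is always sublinear in $d$, yet its exponent can be arbitrarily close to one.

### Literature review

Kleywegt et al. (2002) show that empirical optimization over a finite set needs a sample size logarithmic in the number of plans, hence linear in $d$. Cheng et al. (2026) characterize the sample complexity of general Lipschitz objectives with integer variables. Dimension-free guarantees exist for continuous convex problems under regularization or further conditions (Shalev-Shwartz et al. 2010, Liu and Tong 2024), although empirical optimization can need linearly many samples even there (Feldman 2016). Cheng, Sim and Zhao give two guarantees for robust satisficing. One deteriorates exponentially with dimension, and the other applies only above a level that does not shrink with the sample size.

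The closest structural result is due to Briët et al. (2017). For functions that are smooth in a spectral sense, they show that slow uniform convergence is equivalent to the existence of short constant-query locally decodable codes. The coding bound of Katz and Trevisan (2000) then gives a power saving for those functions. The shortest known codes have superpolynomial length (Efremenko 2012, arXiv:2612.15483), so this route gives only subpolynomial lower bounds. We make no smoothness assumption, and we obtain a nearly linear lower bound without constructing such codes.

For a single graph, Farhadi et al. (2026) use a short random prefix of the edges to select a sparse subgraph with a near-optimal matching. Ahmadian et al. (2026) obtain bounded menus under independent arrivals. We need one summary that serves all scenarios at once, under arbitrary dependence.

Our upper bound borrows the separation of heavy and light edges from Behnezhad et al. (2020) and the local solution of linear programs from Kuhn et al. (2006). Its decomposition step is related to the conditioning arguments of Montanari (2008), Raghavendra and Tan (2012), and Austin (2020). Our lower bound uses derivative-based codes (Woodruff and Yekhanin 2007, Kopparty et al. 2014), the sum-check protocol (Lund et al. 1992), and the merging of queries along a random curve (Arora et al. 1998).

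### Our contributions

1. We show that any random plan with boundedly many contract options has a summary of entropy $o(d)$ that predicts the value of every sparse scenario to within $\varepsilon d$ on average.
2. We deduce that $o(d)$ records estimate the costs of all plans simultaneously. To our knowledge, this is the first sublinear bound for general sparse recourse. It yields out-of-sample guarantees for empirical optimization and robust satisficing.
3. We show that, with sparsity depending on $\gamma$, any rule may need $d^{1-\gamma}$ records. With a much larger market, it may need order $d$ records. Both results rest on a packing gadget of bounded bundle size that compares two plans on many coordinates.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. Entropy $H$ and mutual information $I$ use natural logarithms, and $\log^{(t)}$ is the $t$-fold iterated logarithm. A tilde marks a random plan or scenario. Proofs are collected in Appendix A.

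## 2. Workforce planning with sparse recourse

### Problem description

A platform offers each of $d$ candidate couriers a contract $x_u\in\Sigma$, such as a shift or no hire. Here $\Sigma$ is finite and $|\Sigma|\ge2$. A plan $x$ must lie in $\mathcal X\subseteq\Sigma^d$ and has hiring cost $w(x)$.

For each period $t\in[T]$, a record $\xi$ lists the $J_t$ jobs and the ad-hoc bids, at prices in $[0,p_N]$. It also specifies which jobs each candidate can serve and which contracts put that candidate on duty. Unassigned jobs are outsourced at price $p_N$. The crowdsourcing cost is
$$f_t(x,\xi)=p_N\big(J_t-V_t(x,\xi)\big),$$
where $V_t$ is the maximum weight of a matching between couriers and jobs. An on-duty contracted courier has weight $1$, and a bid at price $p$ has weight $1-p/p_N$. If every candidate can serve every job, this is Problem (1) of Cheng, Sim and Zhao, with their dummy couriers.

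Our results concern a wider class of second stages.

**Definition 1.** Let $s\ge2$ be an integer. A scenario $\xi$ is *$s$-sparse* if its value is
$$V(x,\xi)=\max_{y\ge0}\Big\{\sum_e c_ey_e-\sum_r\Big(\sum_e a_{er}y_e-b_r(x)\Big)^+\Big\},\tag{1}$$
and the following conditions hold.

1. The rows $r$ are divided among $d$ *sites*, with at most $s$ rows at each. For a row at site $u$, the quantity $b_r(x)\in[-1,1]$ depends only on $x_u$.
2. There are finitely many columns $e$. Each vector $a_e$ has entries in $[-1,1]$, of which between $1$ and $s$ are nonzero.
3. For every $x\in\Sigma^d$, the maximum is attained at some $y(x)$ with $\sum_{e:a_{er}\ne0}y_e(x)\le s$ for every row $r$.

All data may depend on $\xi$, and any number of columns may meet a row. By duality,
$$V(x,\xi)=\min\{b(x)^\top\pi:\ \mathbf 0\le\pi\le\mathbf 1,\ a_e^\top\pi\ge c_e\ \ \forall e\}.\tag{2}$$
In particular, $|V|\le sd$ and $c_e\le s$.

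A *packing scenario* has $a_{er},b_r\in\{0,1\}$ and $c_e\in[0,1]$. Its value equals $\max\{c^\top y:\sum_e a_ey_e\le b(x),\,y\ge0\}$, because the dual prices of that program can be capped at one. Hence $V_t$ is $s$-sparse whenever period $t$ has at most $(s-1)d$ jobs and ad-hoc couriers in total. Linear relaxations of bundle bidding are also packing scenarios, and signed entries allow flow conservation constraints.

### Empirical model

The true cost of a plan is $C(x)=w(x)+\mathbb E\sum_t f_t(x,\tilde\xi)$. The empirical cost $\hat C(x)$ replaces the expectation by an average over $\Omega$ independent records. A union bound shows that $\Omega=O(s^2\varepsilon^{-2}d\log|\Sigma|)$ records give uniform error $\varepsilon Tp_Nd$. This is the bound we improve.

## 3. Reduced information model

We compress the plan instead of the record.

**Theorem 1.** *For every $s\ge2$ and $\varepsilon\in(0,1)$, there are integers $t=O(s^6/\varepsilon)$ and $d_0$ with the following property. For every $d\ge d_0$, every $\Sigma$, and every random plan $\tilde x\in\Sigma^d$, there is a function $Z$ of the plan such that*
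$$H(Z)\le\frac{d\log|\Sigma|}{(\log^{(t)}d)^2}$$
*and, for every $s$-sparse scenario $\xi$,*
$$\mathbb E\,\big|V(\tilde x,\xi)-\mathbb E[V(\tilde x,\xi)\mid Z]\big|\le\varepsilon d.$$

The summary $Z$ does not depend on the scenario. We choose it so that, given $Z$, no function of the plan can be predicted from a small random sample of its coordinates. For a fixed scenario, we then construct dual prices that each depend on boundedly many coordinates. Prices at sites that rarely share a column are nearly independent. This forces the prices to be nearly feasible on the columns that the optimal recourse uses. The value is therefore close to a sum of local terms, and that sum concentrates.

## 4. Out-of-sample guarantees

**Theorem 2.** *For every $s\ge2$ and $\varepsilon\in(0,1)$, there are integers $t=O(s^6/\varepsilon)$ and $d_0$ with the following property. Let $d\ge d_0$, and let $\tilde\xi,\tilde\xi^1,\dots,\tilde\xi^\Omega$ be independent and identically distributed $s$-sparse scenarios. If*
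$$\Omega\ge\frac{d\log|\Sigma|}{\log^{(t)}d},$$
*then*
$$\mathbb E\max_{x\in\Sigma^d}\Big|\frac1\Omega\sum_{\omega\in[\Omega]}V(x,\tilde\xi^\omega)-\mathbb E\,V(x,\tilde\xi)\Big|\le\varepsilon d.$$

The proof applies Theorem 1 to the plan that best fits random signs attached to the records.

**Corollary 1.** *Suppose every period has at most $(s-1)d$ jobs and ad-hoc couriers in total. For suitable $t=O(s^6/\varepsilon)$ and $d_0$, and with $d$ and $\Omega$ as in Theorem 2,*
$$\mathbb E\max_x|\hat C(x)-C(x)|\le\varepsilon Tp_Nd.$$
*Consequently, the empirical optimum has expected excess cost at most $2\varepsilon Tp_Nd$. Any data-dependent plan $\hat x$ with $\hat C(\hat x)\le\tau$ satisfies $\mathbb E(C(\hat x)-\tau)^+\le\varepsilon Tp_Nd$.*

The last statement covers every feasible plan of a robust satisficing model with target $\tau$, since its constraint must hold at the empirical distribution. The bids may be arbitrarily dense and arbitrarily correlated within a record. The threshold $d_0$ is very large, so the result concerns the order of growth and is not a practical sample size rule.

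## 5. Limits of data-driven planning

A *planning rule* knows $\mathcal X$ and the family of possible scenarios. It maps $\Omega$ records, possibly at random, to a plan $\hat x\in\mathcal X$. With zero hiring costs, its *regret* is
$$\max_{x\in\mathcal X}\mathbb E\,V(x,\tilde\xi)-\mathbb E\,V(\hat x,\tilde\xi),$$
where $\tilde\xi$ is a fresh scenario. We first show that the restriction on market size cannot be dropped.

**Theorem 3.** *There is an absolute constant $s_0$ such that, for all large $d$, there are an integer $M=\exp(O(d\log^2d))$, a set $\mathcal X\subseteq\{\pm1\}^d$, and a finite family of packing scenarios with these properties.*

1. *Each scenario has at most $s_0M$ rows, and each column meets at most $s_0$ rows.*
2. *Each capacity depends on at most one decision, and each decision controls at most $s_0M/d$ rows.*
3. *Every rule using $\Omega\le d/13$ records has regret at least $M/10$ under some distribution on the family.*

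The plans are words of an error-correcting code, and each scenario rewards one value of one message bit. A column can involve only boundedly many decisions, so it cannot read that bit directly. We add four auxiliary resources to each column. Together they extend agreement between two plans from a small random sample of coordinates to the whole word. The demand for each auxiliary resource does not depend on the plan, so fixed capacities suffice.

This gadget is exponentially large. Applying it recursively to short pieces of a polynomial code brings it within the scope of Theorem 2.

**Theorem 4.** *For every $\gamma\in(0,1)$, there is an $s$ such that the following holds for infinitely many $d$. There are a set $\mathcal X\subseteq\{\pm1\}^d$ and a finite family of $s$-sparse packing scenarios such that every rule using $\Omega\le d^{1-\gamma}$ records has regret at least $d/10$ under some distribution on the family.*

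The regret of empirical optimization is at most twice the uniform error. Thus Theorem 2 cannot hold for all $s$ with $\Omega=d^{1-\gamma}$, for any fixed $\gamma>0$.

## 6. Conclusion

With binary decisions and fixed accuracy, sparse recourse always needs only $o(d)$ records, and the worst-case exponent tends to one as the sparsity parameter grows. Two questions remain. The iterated logarithm may not be the true saving. Moreover, our lower bounds use bundles and a specially chosen feasible set, so we do not know whether single-job bidding admits a power saving.

## References

Ahmadian S, Cohen E, Roghani M (2026) Locally sparsified, globally near-optimal: Matching under independent vertex arrivals. arXiv:2609.27161.

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *Journal of the ACM* 45(3).

Austin T (2020) Multi-variate correlation and mixtures of product measures. *Kybernetika* 56(3).

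Beck A (2017) *First-Order Methods in Optimization* (SIAM).

Behnezhad S, Derakhshan M, Hajiaghayi M (2020) Stochastic matching with few queries: $(1-\varepsilon)$ approximation. *STOC*.

Briët J, Dvir Z, Gopi S (2017) Outlaw distributions and locally decodable codes. *ITCS*.

Cheng C, Sim M, Zhao Y (manuscript) Robust workforce management with crowdsourced delivery.

Cheng H, Zheng Y, Molinaro M, Basu A (2026) Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239.

Efremenko K (2012) 3-query locally decodable codes of subexponential length. *SIAM Journal on Computing* 41(6).

Farhadi A, Hajiaghayi M, Mahdavi M (2026) Maximum-weight matching in random-order streams: A one-pass $(1-\epsilon)$-approximation. arXiv:2611.17248.

Feldman V (2016) Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*.

Katz J, Trevisan L (2000) On the efficiency of local decoding procedures for error-correcting codes. *STOC*.

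Kleywegt AJ, Shapiro A, Homem-de-Mello T (2002) The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization* 12(2).

Kopparty S, Saraf S, Yekhanin S (2014) High-rate codes with sublinear-time decoding. *Journal of the ACM* 61(5).

Kuhn F, Moscibroda T, Wattenhofer R (2006) The price of being near-sighted. *SODA*.

Liu H, Tong J (2024) Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664.

Lund C, Fortnow L, Karloff H, Nisan N (1992) Algebraic methods for interactive proof systems. *Journal of the ACM* 39(4).

Montanari A (2008) Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19(4).

Quasipolynomial-size private simultaneous messages, improved PIR and LDC (2026). arXiv:2612.15483.

Raghavendra P, Tan N (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

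Russo D, Zou J (2016) Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Shalev-Shwartz S, Shamir O, Srebro N, Sridharan K (2010) Learnability, stability and uniform convergence. *Journal of Machine Learning Research* 11.

Woodruff D, Yekhanin S (2007) A geometric approach to information-theoretic private information retrieval. *SIAM Journal on Computing* 37(4).

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Let $R\subseteq[d]$ contain each site independently with probability $\delta$, independently of $\tilde x$. Call the law of $\tilde x$ *$(\delta,\gamma)$-pure* if
$$I\big(f(\tilde x);(R,\tilde x_R)\big)\le\gamma\qquad\text{for every }f:\Sigma^d\to\{0,1\}.$$

**Lemma 1.** *Given pairs $(\delta_j,\gamma_j)$, $j\in[J]$, there is a function $Z$ of the plan with $H(Z)\le d\log|\Sigma|\sum_j\delta_j/\gamma_j$ such that every conditional law of $\tilde x$ given $Z$ is $(\delta_j,\gamma_j)$-pure for all $j$.*

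*Proof.* Let $R_j$ have rate $\delta_j$. Among the finitely many partitions of $\Sigma^d$, choose $Z$ to minimize
$$H(Z)+\sum_j\gamma_j^{-1}H(\tilde x_{R_j}\mid Z,R_j).$$
Comparison with the trivial partition gives the entropy bound. Splitting a part $\{Z=z\}$ according to $f$ cannot lower the objective. Therefore
$$\sum_j\gamma_j^{-1}I(f;\tilde x_{R_j}\mid R_j,Z=z)\le H(f\mid Z=z)\le1.\qquad\square$$

**Lemma 2.** *Let $\tilde x$ have a $(\delta,\gamma)$-pure law. Let $G=\sum_i\omega_iG_i$, where $\omega_i\ge0$, $\sum_i\omega_i\le1$, and $G_i(x)\in[0,1]$ depends only on a set $S_i$ of at most $n$ sites. Suppose $\sum_{i:u\in S_i}\omega_i\le\beta$ for every site $u$. Then, for every $f:\Sigma^d\to\{0,1\}$,*
$$|\mathrm{Cov}(f,G)|\le\sqrt\gamma+\delta^{-n}\sqrt{n\beta}.$$

*Proof.* For fixed $x$, the sum $\sum_i\omega_iG_i(x)\delta^{-|S_i|}\mathbf 1[S_i\subseteq R]$ has mean $G(x)$. Only intersecting pairs $S_i,S_{i'}$ contribute to its variance, which is thus at most $\delta^{-2n}n\beta$. Let $\hat G$ be this sum truncated to $[0,1]$. Then $\mathbb E|G-\hat G|\le\delta^{-n}\sqrt{n\beta}$. Since $\hat G$ is a function of $(R,\tilde x_R)$, Pinsker's inequality gives $|\mathrm{Cov}(f,\hat G)|\le\sqrt\gamma$. $\square$

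Fix an $s$-sparse scenario, and write $V(x)=V(x,\xi)$. For $\mathbf 0\le\pi\le\mathbf 1$, the *violation* of column $e$ is $v_e(\pi)=(c_e-a_e^\top\pi)^+\le2s$.

**Lemma 3.** *Let $q\ge0$ satisfy $\sum_{e:a_{er}\ne0}q_e\le s$ for all $r$. Let $k\ge1$ be an integer and $N=(sk^2)^{s^2k^5}$. There are prices $\pi(x)$ in the unit cube and sets of sites $N_u\ni u$ such that:*

1. *The prices at site $u$ depend only on $x_{N_u}$. Each $N_u$ has at most $N$ elements, and each site lies in at most $N$ of these sets.*
2. *For every $x$, we have $b(x)^\top\pi(x)\le V(x)+d/k$ and $\sum_eq_ev_e(\pi(x))\le7s^5d/\sqrt k$.*

*Proof.* Split columns into copies so that $q_e\le1/k$. Keep each copy independently with probability $kq_e$, with indicator $I_e$. Let $\sigma_e$ be independent uniform signs. Symmetrization and the contraction inequality for Rademacher averages give
$$\mathbb E\sup_\pi\sum_e(kq_e-I_e)v_e(\pi)\le2\,\mathbb E\sup_\pi\sum_e\sigma_eI_ea_e^\top\pi\le2sd\sqrt{ks}.$$
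The number of kept columns meeting a given site has second moment at most $2k^2s^4$. Delete every column at a site where this number exceeds $k^2$. In expectation, at most $2s^4d$ columns are deleted. Hence there is a multiset $E'$ of columns, with at most $k^2$ meeting each site, such that
$$\sum_eq_ev_e(\pi)\le\frac1k\sum_{e\in E'}v_e(\pi)+\frac{6s^5d}{\sqrt k}\qquad\text{for all }\pi.\tag{3}$$

Consider $F_x(\pi)=b(x)^\top\pi+\frac{k^2}2\sum_{e\in E'}v_e(\pi)^2$ on the unit cube. It is convex, its gradient is $sk^4$-Lipschitz, and its minimum is at most $V(x)$ by (2).

For a convex function with $L$-Lipschitz gradient, $n$ projected gradient steps of size $1/L$ leave an error of at most $LD^2/(2n)$, where $D$ is the initial distance to a minimizer (Beck 2017, Theorem 10.21). Let $\pi(x)$ be the result of $s^2k^5$ such steps from zero. Then $F_x(\pi(x))\le V(x)+d/k$.

This gives the first inequality in part 2, and also $\sum_{e\in E'}v_e^2\le6sd/k^2$. Since $|E'|\le k^2d$, the Cauchy–Schwarz inequality gives $\sum_{e\in E'}v_e\le\sqrt{6s}\,d$. The second inequality now follows from (3).

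Finally, join two sites when they share a column of $E'$. This graph has degree less than $sk^2$. Take $N_u$ to be the ball of radius $s^2k^5$ around $u$. $\square$

It suffices to prove the theorem with error $13s^3\varepsilon d$ and $t=3J+1$, where $J=\lceil s^3/\varepsilon\rceil$.

**Step 1: Parameters.** Put $\lambda=(\log^{(t)}d)^{-2}$, $L=(2/\varepsilon)^{s^2}$ and $\tau_1=\lambda$. Given $\tau_j$, define
$$M=(s^4/\tau_j)^s,\qquad\eta=\frac{\varepsilon}{ML},\qquad k=\Big\lceil\frac{14s^5}{\varepsilon^2\eta^s}\Big\rceil^2,\qquad\kappa=\frac{\varepsilon\eta^s}{4s^2ML}.$$
With $N$ as in Lemma 3, set
$$\gamma_j=\kappa^2,\qquad\delta_j=\frac{\lambda\gamma_j}J,\qquad\tau_{j+1}=\frac{\kappa^2\delta_j^{2sN}}{sN^2}.$$
For large $d$, both $k$ and $1/\delta_j$ are bounded by a fixed power of $1/\tau_j$. Thus $1/\tau_{j+1}\le\exp\exp\exp(1/\tau_j)$. Since $1/\lambda\le\log^{(3J)}d$, we obtain $d\ge1/\tau_{J+1}$.

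Lemma 1 gives $Z$ with $H(Z)\le\lambda d\log|\Sigma|$. Condition on a value of $Z$ for the rest of the proof. We must show that $\mathbb E|V-\mathbb EV|\le13s^3\varepsilon d$.

**Step 2: Cells.** Let $q_e=\mathbb E\,y_e(\tilde x)$, and call $q_e$ the *mass* of $e$. The columns meeting a site have mass at most $s^2$. For distinct sites $u,u'$, let $q_{uu'}$ be the mass of the columns meeting both. Then $\sum_{u'}q_{uu'}\le s^3$.

By the pigeonhole principle, there is a $j\in[J]$ for which the pairs with $\tau_{j+1}\le q_{uu'}<\tau_j$ have total weight at most $\varepsilon d$. Use the parameters of this $j$, and take $\pi(x)$ from Lemma 3. Call a column *clean* if it meets no such pair. Unclean columns have mass at most $\varepsilon d$.

Join $u$ and $u'$ if $q_{uu'}\ge\tau_j$. This graph has degree at most $s^3/\tau_j$. A *cell* is a connected set of at most $s$ sites, so each site lies in at most $M$ cells. The *cells of a column* are the components of the graph induced on the sites that it meets.

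Divide $[0,1]$ into at most $2/\varepsilon$ intervals of length at most $\varepsilon$. The *state* of a cell records the interval containing each of its prices. There are at most $L$ states. Call a state *rare* if its probability is less than $\eta$. The expected number of sites lying in a cell whose state is rare is at most $dML\eta=\varepsilon d$.

**Step 3: Different cells are nearly independent.** Fix a cell $B$, and consider the clean columns $e$ that have $B$ as a cell. Let $\Delta_{e,B}$ be the total variation distance from independence between the state of $B$ and the joint state of the other cells of $e$. We can write
$$\Delta_{e,B}=\sum_\alpha\mathrm{Cov}\big(\mathbf 1[B\text{ has state }\alpha],G_{e,\alpha}\big),$$
where each $G_{e,\alpha}$ is an indicator function of the states of the other cells.

Thus $G_{e,\alpha}$ depends only on $S_e=\bigcup_{u'}N_{u'}$, the union being over the sites of $e$ outside $B$. This set has at most $sN$ elements. Fix $u\in B$. Each such $u'$ has $q_{uu'}<\tau_{j+1}$, so the columns whose $S_e$ contains a given site have mass at most $N\tau_{j+1}$.

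Apply Lemma 2 for each $\alpha$, with weights $q_e/s^2$, $n=sN$ and $\beta=N\tau_{j+1}$. Its bound equals $2\kappa$. Therefore $\sum_eq_e\Delta_{e,B}\le2s^2L\kappa$.

Let $\Delta_e$ be the total variation distance between the joint law of all cell states of $e$ and the product of their marginals. Replacing one coordinate at a time gives $\Delta_e\le\sum_B\Delta_{e,B}$. There are at most $Md$ cells, so
$$\sum_{e\text{ clean}}q_e\Delta_e\le\varepsilon\eta^sd/2.$$
The clean columns with $\Delta_e>\eta^s/2$ consequently have mass at most $\varepsilon d$.

**Step 4: The prices nearly determine the value.** By Lemma 3 and Markov's inequality,
$$\sum_eq_e\,\mathbb P[v_e(\pi(\tilde x))\ge\varepsilon]\le\varepsilon\eta^sd/2.$$
The columns for which this probability is at least $\eta^s/2$ thus have mass at most $\varepsilon d$. Call a column *good* if it is clean, has $\Delta_e\le\eta^s/2$, and has this probability below $\eta^s/2$. The other columns have mass at most $3\varepsilon d$.

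Suppose $e$ is good and none of its cells has a rare state at $x$. Its joint state then has probability at least $\eta^s/2$. Hence some $x'$ with the same joint state has $v_e(\pi(x'))<\varepsilon$. It follows that $v_e(\pi(x))\le(s+1)\varepsilon$.

Put $U(x)=b(x)^\top\pi(x)$. Since $\mathbf 0\le\pi(x)\le\mathbf 1$, equation (1) gives
$$V(x)-U(x)\le\sum_ey_e(x)v_e(\pi(x)).$$
Columns with a cell in a rare state carry expected flow at most $s^2\varepsilon d$, and the total flow is at most $s^2d$. Therefore
$$\mathbb E(V-U)\le2s(3+s^2)\varepsilon d+(s+1)s^2\varepsilon d\le5s^3\varepsilon d.$$
Also $U\le V+\varepsilon d$ everywhere, so $\mathbb E|V-U|\le6s^3\varepsilon d$.

**Step 5: Concentration.** The function $(U+sd)/(2sd)$ is an average of $d$ terms in $[0,1]$, and the term of site $u$ depends only on $N_u$. Lemma 2 applies with $n=sN$ and $\beta=N\tau_{j+1}\ge N/d$. Taking $f=\mathbf 1[U>\mathbb EU]$ gives
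$$\mathbb E|U-\mathbb EU|=2\,\mathrm{Cov}(f,U)\le8s\kappa d\le4s\varepsilon d.$$
Hence $\mathbb E|V-\mathbb EV|\le2\,\mathbb E|V-U|+\mathbb E|U-\mathbb EU|\le13s^3\varepsilon d$. $\square$

### A.2 Proofs of Theorem 2 and Corollary 1

By symmetrization, the quantity in Theorem 2 is at most
$$2\,\mathbb E\max_x\Big|\frac1\Omega\sum_\omega\sigma_\omega V(x,\tilde\xi^\omega)\Big|,$$
where the $\sigma_\omega$ are independent uniform signs. Fix the scenarios and let $\tilde x$ be a maximizer, viewed as a function of the signs. Take $Z$ from Theorem 1 with accuracy $\varepsilon/4$, and define
$$X_z=\frac1\Omega\sum_\omega\sigma_\omega\,\mathbb E[V(\tilde x,\xi^\omega)\mid Z=z].$$
The conditional expectation of the maximum is at most $\varepsilon d/4+\mathbb E|X_Z|$.

We bound the last term by the argument of Russo and Zou (2016). Write $p(z)=\mathbb P[Z=z]$. For $\theta>0$, Jensen's inequality and Hoeffding's lemma give
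$$\theta\,\mathbb E|X_Z|-H(Z)\le\mathbb E\log\sum_zp(z)e^{\theta|X_z|}\le\log2+\frac{\theta^2s^2d^2}{2\Omega}.$$
Thus $\mathbb E|X_Z|\le sd\sqrt{2(H(Z)+\log2)/\Omega}$. Since $H(Z)/\Omega\le1/\log^{(t)}d$, this is at most $\varepsilon d/4$ for large $d$. Theorem 2 follows.

For the corollary, apply Theorem 2 with accuracy $\varepsilon/2$ to each $V_t$. The empirical mean of $J_t$ has expected error at most $sd/\sqrt\Omega=o(d)$. Summing over periods gives the uniform bound, which implies the other two statements. $\square$

### A.3 Proof of Theorem 3

The notation here and in A.4 is independent of that in A.1. Fix a finite set $\mathcal X$ of plans.

A *claim* is a function on $\mathcal X$. A *table* is a vector $\phi=(\phi_1,\dots,\phi_K)$ of $\pm1$-valued claims. A table *protects* a set of claims if any two plans that disagree on one of these claims disagree on at least $K/8$ entries of the table.

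A *check* consists of a table $\phi$, a vector $D\in\mathbb Z^K$ and a threshold $\vartheta$. A pair of plans $(x,y)$ *passes* it if
$$\Big|\sum_iD_i\phi_i(x)\phi_i(y)\Big|\le\vartheta.$$

A *protocol* for a set $\mathcal C$ of claims, with $n$ *colors* and error $\theta$, is a finite random experiment that does not depend on any plan. It produces output claims, one list of checks for each color, and possibly an abort flag. It must satisfy three conditions.

- **(P1)** If it does not abort, and $(x,y)$ passes all checks and agrees on the output claims, then $x$ and $y$ agree on $\mathcal C$.
- **(P2)** It aborts with probability at most $\theta$. Each fixed pair fails some check with probability at most $\theta$.
- **(P3)** For each color, given the tables and thresholds in its list, the joint law of its vectors $D$ is invariant under changing the signs of any entries.

The *cost* is the binary logarithm of the largest number of values that one list can take.

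Two operations preserve (P1) and (P3), and errors add under both. We may run a protocol on the outputs of another, using new colors. We may also run several protocols independently given their inputs, and concatenate their lists color by color.

**Lemma 4.** *There are constants $C_0,c_0>0$ with the following property. If a table with $K\ge\nu\ge2$ entries protects $\mathcal C$, then $\mathcal C$ has a protocol with four colors, error $C_0e^{-c_0\nu}$ and cost $O(K\log^2K)$. It outputs at most $2\nu$ entries of the table, each with probability at most $\nu/K$. Its random choices depend only on $K$ and $\nu$.*

*Proof.* Let $J=\lceil\log_2K\rceil$ and $n_j=2^j\nu$. Let $\mathsf B_j$ be the law of $K$ independent $\mathrm{Binomial}(2^j,\nu/K)$ variables. Draw $a_0\sim\mathsf B_0$ and $a_j^1,a_j^2\sim\mathsf B_j$ for $0\le j<J$, all independently. Set
$$a_{j+1}=a_j^1+a_j^2\sim\mathsf B_{j+1}.$$
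For $i\in\{1,2\}$, create the check
$$D_j^i=a_j-a_j^i,\qquad\text{with threshold }\epsilon_jn_j,\quad\epsilon_j=\tfrac1{64}(3/4)^j.$$
Its color is $(i,\,j\bmod2)$. Output the entries in the support of $a_0$, retaining at most $2\nu$ of them. Abort unless
$$\tfrac{15}{16}\nu\le\|a_0\|_1\le2\nu\qquad\text{and}\qquad\|a_J/n_J-\mathbf 1/K\|_1\le\tfrac1{16}.$$

The vectors $a_j$ and $a_j^i$ are independent and identically distributed, so $D_j^i$ has independent symmetric entries. Checks of the same color use disjoint sets of the independent draws. This proves (P3).

For a pair $(x,y)$, put $z_i=\phi_i(x)\phi_i(y)$. By Bernstein's inequality, a check at level $j$ fails with probability at most $2\exp(-\epsilon_j^2n_j/5)$. Here $\epsilon_j^2n_j=\nu(9/8)^j/4096$, so the sum of these probabilities is exponentially small in $\nu$. The same inequality bounds the abort probability. For the second abort condition, take a union bound over $2^K$ sign vectors and use $n_J\ge\nu K$. This proves (P2).

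Under the hypotheses of (P1), we have $a_0^\top z/n_0\ge15/16$. The two checks at level $j$ give
$$a_{j+1}^\top z/n_{j+1}\ge a_j^\top z/n_j-\epsilon_j.$$
Since $\sum_j\epsilon_j\le1/16$, we get $\mathbf 1^\top z/K\ge13/16$. The plans therefore disagree on at most $3K/32<K/8$ entries, which proves (P1).

Finally, each list contains $O(\log K)$ vectors with entries in $[-2K,2K]$, which gives the cost. $\square$

**Lemma 5.** *Let $\mathcal X\subseteq\{\pm1\}^P$. Suppose a $\{0,1\}$-valued claim $\psi$ has a protocol with $n$ colors and error $\theta\le1/(20n)$, in which each list takes at most $W$ values. Suppose its outputs are at most $\nu'$ coordinates of the plan, each output with probability at most $\nu'/P$, where $\nu'$ is an integer. Let $M\ge20nW$ be a multiple of $P$.*

*For each $\alpha\in\{0,1\}$, there is a packing scenario whose value at $x\in\mathcal X$ lies in $[0.95M,M]$ if $\psi(x)=\alpha$, and is at most $0.1M$ otherwise. Each coordinate controls $2\nu'M/P$ rows, at most $(n+2)M$ further rows have constant capacity, and each column meets at most $1+n+\nu'$ rows.*

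*Proof.* Given $x$, form the *signed list* of a color by multiplying each entry $D_i$ by $\phi_i(x)$. By (P3), its law does not depend on $x$. Let $\omega(g)$ be the probability of the value $g$.

Say that $y$ *fails* $g$ if $|D^\top\phi(y)|>\vartheta$ for some check in $g$. By (P2), the values of one color failed by $y$ have total probability at most $\theta$.

Create the following rows:

- $M$ job rows of capacity one;
- for each color and each value $g$, a group of $\lceil\omega(g)M\rceil$ rows of capacity one;
- for each coordinate and each sign, a group of $\nu'M/P$ rows, with capacity one if the coordinate has that sign and zero otherwise.

Take any $x\in\mathcal X$ with $\psi(x)=\alpha$ and any outcome that does not abort. Create all unit-profit columns consisting of one job row, one row for each signed list, and one row for each output coordinate with its sign in $x$.

The job rows bound the value by $M$. If $\psi(x)=\alpha$, give each non-aborting outcome a flow of $M$ times its probability, spread evenly over its columns. This respects all capacities and has value at least $(1-\theta)M\ge0.95M$.

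If $\psi(y)\ne\alpha$, then (P1) shows that every column contains either a row of capacity zero at $y$ or a row whose list $y$ fails. There are at most $n\theta M+nW\le0.1M$ rows of the second kind. $\square$

**Lemma 6.** *Let $\mathcal X$ be indexed by messages in $\{0,1\}^Q$. Suppose that each message bit $i$ and each $\alpha\in\{0,1\}$ have a scenario $(i,\alpha)$ with the values in Lemma 5. Then every rule using $\Omega\le Q/2$ records has regret at least $M/10$ under some distribution on these scenarios.*

*Proof.* Draw a uniform message $\zeta$, and let the records be uniform on $\{(i,\zeta_i):i\in[Q]\}$. The plan indexed by $\zeta$ earns at least $0.95M$. At least half of the bits are unobserved, so the rule gets at least a quarter of all bits wrong in expectation. It earns at most $0.775M$ on average over $\zeta$. $\square$

By the Gilbert–Varshamov bound, there is a code in $\{\pm1\}^d$ with $Q=\lfloor d/6\rfloor$ message bits and distance at least $d/4$. Let $\mathcal X$ be this code. The table of all $d$ coordinates protects every message bit. Apply Lemma 4 with a constant $\nu$ that makes the error at most $1/80$. Lemmas 5 and 6, with $P=d$ and $\nu'=2\nu$, now prove Theorem 3. $\square$

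### A.4 Proof of Theorem 4

Choose an integer $A\ge3/\gamma$, and let $r$ be a large multiple of $A$. Put
$$q=2^r,\qquad u=2^{r/A},\qquad h=q/u^2,\qquad m=qu,\qquad\ell=2q/u,$$
$$B=\lceil(2r\ell)^{1/A}\rceil,\qquad k=B^A.$$
Constants may depend on $A$, and $\mathrm{poly}(r)$ denotes a quantity bounded by a fixed power of $r$. We have $k=O(rq/u)$, $B^{A+1}\le q$, and $q\,\mathrm{poly}(r)=o(m)$.

Let $\mathbb F$ be the field with $q$ elements. By the Gilbert–Varshamov bound, there is a map $\mathrm{enc}:\mathbb F\to\{\pm1\}^{6r}$ with relative distance at least $1/4$.

**Step 1: Merging claims along a curve.** Let $\Psi$ be a polynomial on $\mathbb F^j$ whose coefficients depend on the plan and whose total degree is at most $\Delta$. Consider claims $\Psi(\rho_1),\dots,\Psi(\rho_\mu)$.

Fix distinct nodes $\alpha_1,\dots,\alpha_\mu\in\mathbb F$, and a set $S\subseteq\mathbb F$ of size $2\Delta(\mu+2\nu)$ disjoint from them. In every use below, $\Delta\le2k$ and $\mu,\nu\le\mathrm{poly}(r)$, so the field is large enough.

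Draw a uniform polynomial curve $\Gamma:\mathbb F\to\mathbb F^j$ of degree less than $\mu+2\nu$, subject to $\Gamma(\alpha_i)=\rho_i$ for all $i$. Form the table of all bits of $\mathrm{enc}(\Psi(\Gamma(a)))$, $a\in S$.

If two plans disagree on one of the claims, their polynomials $\Psi\circ\Gamma$ are distinct and differ on at least half of $S$. The table therefore protects the claims. Run Lemma 4 on it. We call the resulting protocol a *curve step*. Including the description of $\Gamma$, its cost is $(j+\Delta)\,\mathrm{poly}(r)$.

The output entries are determined by $\Psi(\Gamma(a))$ for at most $2\nu$ values $a\in S$. Pad these to exactly $2\nu$ values by a fixed rule. We may then use the $2\nu$ claims $\Psi(\Gamma(a))$ as outputs. By interpolation, **their points $\Gamma(a)$ are independent and uniform, whatever the input points were.**

**Step 2: A protocol for a large sum.** Let $\Psi$ be a plan-dependent polynomial on $\mathbb F^k$ of degree at most two in each variable. For $\rho\in\mathbb F^j$, define
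$$\Psi_j(\rho)=\sum_{e\in\{0,1\}^{k-j}}\Psi(\rho,e).$$
Set $\nu=\lceil r/c_0\rceil$. For $g=0,\dots,A$ and $j+B^g\le k$, we construct a protocol $\mathsf P_g$ for the claim $\Psi_j(\rho)$. It outputs at most $2\nu$ claims of the form $\Psi_{j+B^g}(\rho,\rho')$.

The protocol $\mathsf P_0$ has no checks and outputs $\Psi_{j+1}(\rho,0)$ and $\Psi_{j+1}(\rho,1)$.

The protocol $\mathsf P_g$ has $B$ stages. Stage $i$ starts with at most $2\nu$ claims $\Psi_{j+(i-1)B^{g-1}}(\rho,\rho')$, where the first stage starts with $\Psi_j(\rho)$ alone. It proceeds as follows.

1. Run $\mathsf P_{g-1}$ independently on each claim, and concatenate the lists color by color.
2. Apply a curve step to the at most $4\nu^2$ resulting claims, using the polynomial $\Psi_{j+iB^{g-1}}(\rho,\cdot)$ and four further colors. This polynomial has degree at most $2B^g$. Pass the $2\nu$ output claims to the next stage.

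All odd stages share one set of colors, and all even stages share another.

Property (P1) follows by working backward through the stages. For (P3), note that stage $i+1$ depends only on the output points of stage $i$ and on fresh randomness. By Step 1, those points are independent of stages $1,\dots,i-1$. Stages of the same parity are therefore mutually independent. Each satisfies (P3), so their concatenation does as well.

The number of colors $n_g$, the error $\theta_g$ and the cost $\beta_g$ start at zero and satisfy
$$n_g=2(n_{g-1}+4),\qquad\theta_g\le B(2\nu\theta_{g-1}+C_0e^{-r}),\qquad\beta_g\le B\big(2\nu\beta_{g-1}+B^g\mathrm{poly}(r)\big).$$
The last bound includes the description of the input points of each stage. Hence $n_A$ depends only on $A$, and
$$\theta_A\le k\,\mathrm{poly}(r)\,e^{-r}\to0,\qquad\beta_A\le B^{A+1}\mathrm{poly}(r)\le q\,\mathrm{poly}(r).$$

**Step 3: The plans.** Fix $\mathcal H\subseteq\mathbb F$ with $|\mathcal H|=h$. A message assigns a bit to each of the $Q=h^m$ points of $\mathcal H^m$. Let $f$ be its interpolating polynomial, of degree less than $h$ in each variable. Its total degree is less than $mh=\ell q/2$.

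For $w\in\mathbb F^m$, let $T_w(X)$ be the part of $f(w+X)$ of total degree less than $\ell$. It has at most $(m+1)^\ell\le2^k$ coefficients. List them as a function on $\{0,1\}^k$, padded with zeros, and let $L_w$ be its multilinear extension to $\mathbb F^k$.

The plan consists of all bits of $\mathrm{enc}(L_w(\rho))$, for $w\in\mathbb F^m$ and $\rho\in\mathbb F^k$. It has $P=6rq^{m+k}$ coordinates and determines $f$.

Fix $z\in\mathcal H^m$ and a direction $v\in\mathbb F^m$. Write
$$f(z+\lambda v)=\sum_{i=0}^{\ell-1}\lambda^ig_i(\lambda^\ell).$$
Then $g_0(0)=f(z)$ and $\deg g_0<q/2$.

Since $\ell$ is a power of two, $(\lambda-a)^\ell=\lambda^\ell-a^\ell$ in $\mathbb F[\lambda]$. The remainder of $f(z+\lambda v)$ modulo this polynomial is therefore $\sum_i\lambda^ig_i(a^\ell)$. By the definition of $T_w$, the remainder also equals $T_{z+av}((\lambda-a)v)$. Setting $\lambda=0$ gives
$$T_{z+av}(-av)=g_0(a^\ell).\tag{4}$$
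The map $a\mapsto a^\ell$ permutes the nonzero elements of $\mathbb F$. If two plans disagree on $f(z)$, their values in (4) thus differ for at least half of the nonzero $a$. The table of encodings of these values protects $f(z)$.

**Step 4: The protocol for a message bit.** Let $\nu_0$ be a constant, fixed below. The protocol for $f(z)$ has three parts, with separate colors.

1. Draw $v$ uniformly, and apply Lemma 4 with parameter $\nu_0$ to the table from Step 3.
2. Each output entry is determined by a value $T_w(-av)$ with $w=z+av$. This value is linear in the coefficients of $T_w$. It therefore equals $\sum_{e\in\{0,1\}^k}\Lambda(e)L_w(e)$ for a multilinear $\Lambda$ that does not depend on the plan. Run $\mathsf P_A$ with $\Psi=\Lambda L_w$, independently for each output entry.
3. The outputs of each run are determined by at most $2\nu$ claims $L_w(\rho)$. For each run, apply a curve step to these claims with parameter $\nu_0$, and output the table entries selected by Lemma 4.

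The final outputs are at most $4\nu_0^2$ coordinates of the plan.

In part 1, each $z+av$ with $a\ne0$ is uniform on $\mathbb F^m$. In part 3, each $\Gamma(a)$ with $a\in S$ is uniform on $\mathbb F^k$. Lemma 4 selects its indices independently of $v$ and $\Gamma$. Each coordinate of the plan is therefore output with probability at most $\nu_0^2/P$.

There are $n=n_A+8$ colors, and the error is at most
$$(1+2\nu_0)C_0e^{-c_0\nu_0}+2\nu_0\theta_A.$$
Choose $\nu_0$ to make the first term at most $1/(40n)$. For large $r$, the total error is then at most $1/(20n)$. Counting the $q^m$ directions and the costs of the three parts, each list takes at most $W=q^m2^{q\,\mathrm{poly}(r)}$ values.

**Step 5: The scenarios.** Apply Lemma 5 with $\nu'=4\nu_0^2$, taking $M$ to be the least multiple of $P$ that is at least $20nW$. Replace each coordinate of the plan by $M/P$ equal copies, so that there are $d=M$ decisions.

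Give each copy $2\nu'$ of the rows controlled by its coordinate, and spread the constant-capacity rows evenly over the sites. Every scenario is then $s$-sparse with $s=2\nu'+n+2$, which depends only on $\gamma$.

Finally, $d=q^m2^{q\,\mathrm{poly}(r)}=q^{m(1+o(1))}$, whereas $Q=q^{m(1-2/A)}$. For large $r$, we have
$$Q/2\ge d^{1-3/A}\ge d^{1-\gamma}.$$
Lemma 6 completes the proof. $\square$
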